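\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\md}{\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}

\title{A Short Proof of the Symmetry of Volterra Convolution Matrices
in Jacobi Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider Volterra convolution with a polynomial kernel of degree at most $M$,
written as a matrix in a Jacobi basis with parameters $\alpha,\beta>-1$. A
theorem of Xu and Loureiro states that, once its first $M+1$ rows and columns
are removed, this matrix is symmetric up to an explicit diagonal scaling. We
give a short, self-contained proof. The convolution operator is a polynomial
in the integration operator. Changing the constant of integration affects only
the first $M+1$ rows and leaves a polynomial in a single tridiagonal matrix,
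whose scaled symmetry follows from one integration by parts. The Chebyshev and
Gegenbauer cases are included without taking limits. The recurrence relations
for the entries are recovered from the same starting point.
\end{abstract}

\begin{keywords}
Volterra convolution, convolution matrix, Chebyshev polynomials, Gegenbauer
polynomials, Jacobi polynomials, spectral methods
\end{keywords}

\begin{AMS}
44A35, 33C45, 65R10, 65Q30
\end{AMS}

\section{Introduction}
Volterra convolutions describe systems that depend on their past through a
time-invariant law, and they underlie renewal equations and many linear models
with memory \cite{bru}. A spectral method for such a problem needs the matrix
of the convolution in a polynomial basis. How cheaply and stably that matrix
can be built depends on its structure.

Let $f$ be a polynomial of degree at most $M$. The convolution operator with
kernel $f$ is
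\begin{equation}\label{V}
(\cV g)(y)=\int_{-1}^{y} f(y-1-t)\,g(t)\,\md t,\qquad y\in[-1,1].
\end{equation}
This is the operator of \cite{xl} in the shifted variable $y=x+1$. Throughout,
we fix $\alpha,\beta>-1$ and write
\[
s=\alpha+\beta,\qquad w(x)=(1-x)^\alpha(1+x)^\beta,\qquad
\langle u,v\rangle=\int_{-1}^1 u\,v\,w\,\md x .
\]
Let $p_0=1,p_1,p_2,\ldots$ be real orthogonal polynomials for $w$, with
$\deg p_n=n$ and any normalization, and put $h_n=\langle p_n,p_n\rangle$. The
Chebyshev, Gegenbauer and Jacobi polynomials are all of this form. The
\emph{convolution matrix} $R$ is defined by
\begin{equation}\label{R}
\cV p_n=\sum_{k\geqslant 0}R_{k,n}\,p_k,\qquad n\geqslant 0 .
\end{equation}
Since $\deg \cV p_n\leqslant M+n+1$, each column has finitely many nonzero
entries. The finite matrices of \cite{xl} consist of the columns $0,\ldots,N$.

Hale and Townsend \cite{ht} studied $R$ in the Legendre basis. They found a
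recurrence for its entries by way of spherical Bessel functions, and observed
that $R$ is symmetric up to a diagonal scaling. Hale \cite{hal} used these
facts to obtain banded discretizations of convolution equations.

Xu and Loureiro \cite{xl} extended both properties to the whole Jacobi family,
where the symmetry holds for $k,n\geqslant M+1$. This symmetry theorem
\cite[Theorem~4.8]{xl} is the heart of their algorithm, because it supplies
entries for which the recurrence is unstable. Their argument first derives the
recurrence. It then writes $R_{k,n}$ as an unknown multiple of $R_{n,k}$,
matches coefficients between the recurrence and its transpose, and solves two
further recurrences for the multiplier. The Chebyshev and Gegenbauer
statements are reached by taking limits and renormalizing.

A second route is taken in the companion paper \cite{lx}, which gives
hypergeometric formulas for the entries. The symmetry is deduced from them for
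$\alpha=\beta$ \cite[Proposition~3.8]{lx}. For general parameters, the authors
note that such a deduction is possible but lengthy.

In this note, we show that below its first $M+1$ rows, and outside column
zero, $R$ agrees with a polynomial in one tridiagonal matrix that does not
depend on $f$. The symmetry then has to be checked only for two neighbouring
entries of that matrix. The complete proof consists of Lemma~\ref{LEM:V} and
Section~\ref{SEC:sym}. It uses neither the recurrence nor any formula for the
entries of $R$, and it needs only two facts about the $p_n$: their
orthogonality and their differential equation.

The ingredients have a history. Writing a convolution as a function of the
integration operator is standard in operational calculus and is the basis of
Stenger's method \cite{ste}. The Taylor coefficients of the kernel at $-1$,
and the use of differentiation to discard the top rows, appear in
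\cite[Theorem~2.3]{lx}. The tridiagonal integration matrix is that of
Coutsias, Hagstrom and Torres \cite{cht}, and our integration by parts is the
usual way to reach the structure relation of the classical polynomials
(cf.\ \cite{ac}). Chen and Xu \cite[\S3.1]{cx} split the Chebyshev integration
matrix into a tridiagonal part and a dense row to find the sparsity pattern of
Volterra operators with polynomial kernels. Our contribution is to combine
these ideas into a proof of the symmetry.

Section~\ref{SEC:rec} expresses $\cV$ through integration and obtains the
recurrence as a by-product. Section~\ref{SEC:sym} proves the symmetry.
Section~\ref{SEC:fam} inserts the standard normalizations to recover the
formulas of \cite{xl}, and Section~\ref{SEC:end} contains closing remarks.

\section{Recurrence satisfied by the convolution matrices}\label{SEC:rec}
All operators below act on polynomials. Let
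\[
(\cI g)(y)=\int_{-1}^y g(t)\,\md t,\qquad
q(z)=\sum_{j=0}^{M} f^{(j)}(-1)\,z^{j+1}.
\]

\begin{lemma}[Convolution as repeated integration]\label{LEM:V}
$\cV=q(\cI)$.
\end{lemma}
\begin{proof}
Taylor's formula and Cauchy's formula for repeated integration read
\[
f(y-1-t)=\sum_{j=0}^M f^{(j)}(-1)\frac{(y-t)^j}{j!},\qquad
(\cI^{j+1}g)(y)=\int_{-1}^y\frac{(y-t)^j}{j!}\,g(t)\,\md t .
\]
Substitute the first into \eqref{V} and apply the second.
\end{proof}

In particular, $\cV$ commutes with $\cI$, and the recurrences of \cite{xl} say
exactly this. To write them out, we use an integration formula
\begin{equation}\label{int}
\cI p_n=A_{n+1}p_{n+1}+B_np_n+C_{n-1}p_{n-1}-S_n,\qquad n\geqslant0,
\end{equation}
with constant coefficients and $p_{-1}=0$. Such a formula exists by
Lemma~\ref{LEM:Q} below, and its coefficients are given in
Section~\ref{SEC:fam}.

\begin{theorem}[Recurrence of columns and entries]\label{THM:rec}
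Let $f=\sum_m a_mp_m$ have degree at most $M$, and let \eqref{int} hold. Then
$\cV p_0=\cI f$ and, for $n\geqslant0$,
\begin{equation}\label{col}
A_{n+1}\cV p_{n+1}=\cI\cV p_n-B_n\cV p_n-C_{n-1}\cV p_{n-1}+S_n\cI f .
\end{equation}
For $k\geqslant1$ and $n\geqslant0$, with $R_{k,-1}=0$,
\begin{align}
R_{k,0}&=A_ka_{k-1}+B_ka_k+C_ka_{k+1},\label{R0}\\
A_{n+1}R_{k,n+1}&=(B_k-B_n)R_{k,n}-C_{n-1}R_{k,n-1}\label{Rn}\\
&\qquad+A_kR_{k-1,n}+C_kR_{k+1,n}+S_nR_{k,0}.\notag
\end{align}
The zeroth row is $R_{0,n}=-\sum_{k=1}^{M+n+1}R_{k,n}\,p_k(-1)$.
\end{theorem}
\begin{proof}
The substitution $u=y-1-t$ in \eqref{V} gives $\cV p_0=\cI f$. Applying $\cV$
to \eqref{int} and using $\cV\cI=\cI\cV$ gives \eqref{col}. The coefficients
of $p_k$ in these two identities, computed by \eqref{int}, are \eqref{R0} and
\eqref{Rn}. The last claim is $(\cV p_n)(-1)=0$.
\end{proof}

\section{Symmetry of the convolution matrices}\label{SEC:sym}
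We now choose a different constant of integration. Let $\cQ g$ be the
antiderivative of $g$ that has no $p_0$ component. Then $\cQ$ maps the span of
$p_1,p_2,\ldots$ into itself, and we denote its matrix on that span by
$Q=(Q_{k,n})_{k,n\geqslant1}$. Put
\begin{equation}\label{d}
d_k=\frac{(-1)^k\,k!\,h_k}{\Gamma(k+s+1)},\qquad
D=\mathrm{diag}(d_1,d_2,\ldots).
\end{equation}
For $k\geqslant1$ we have $k+s+1>0$, so $d_k$ is finite and nonzero.

\begin{lemma}[Symmetry of $Q$]\label{LEM:Q}
The matrix $Q$ is tridiagonal, and $DQ=Q^TD$.
\end{lemma}
\begin{proof}
The Jacobi differential equation \cite[\S4.2]{sze} is
\[
\big((1-x^2)\,w\,p_k'\big)'=-k(k+s+1)\,w\,p_k .
\]
Multiply it by $\cQ p_n$ and integrate by parts. As $(1-x^2)w$ vanishes at
$\pm1$, we get
\begin{equation}\label{parts}
k(k+s+1)\,h_k\,Q_{k,n}=\big\langle p_n,\,(1-x^2)p_k'\big\rangle,
\qquad k,n\geqslant1 .
\end{equation}
The right-hand side is zero for $n>k+1$ by orthogonality. Also $Q_{k,n}=0$ for
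$k>n+1$, since $\deg\cQ p_n=n+1$. Hence $Q$ is tridiagonal.

If $p_k$ has leading term $cx^k$, then $(1-x^2)p_k'$ and $-k(k+1)\cQ p_k$ both
have leading term $-kcx^{k+1}$. They therefore have the same inner product
with $p_{k+1}$, and \eqref{parts} with $n=k+1$ becomes
\[
(k+s+1)\,h_k\,Q_{k,k+1}=-(k+1)\,h_{k+1}\,Q_{k+1,k}.
\]
Multiplying by $(-1)^kk!/\Gamma(k+s+2)$ gives
$d_kQ_{k,k+1}=d_{k+1}Q_{k+1,k}$.
\end{proof}

\begin{theorem}[Symmetry of $R$]\label{THM:sym}
Let $\alpha,\beta>-1$, and let $f$ be a polynomial of degree at most $M$. Then
\begin{equation}\label{sym}
d_k\,R_{k,n}=d_n\,R_{n,k}\qquad\mbox{for all } k,n\geqslant M+1 .
\end{equation}
\end{theorem}
\begin{proof}
The polynomials $\cI^jp_n$ and $\cQ^jp_n$ have the same $j$-th derivative, so
their difference has degree less than $j$. By Lemma~\ref{LEM:V}, the
difference $\cV p_n-q(\cQ)p_n$ thus has degree at most $M$. That is,
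\begin{equation}\label{RqQ}
R_{k,n}=q(Q)_{k,n}\qquad\mbox{for } k\geqslant M+1,\ n\geqslant1 .
\end{equation}
By Lemma~\ref{LEM:Q}, $DQ^j=(Q^T)^jD$ for every $j$; all products are finite
sums because $Q$ is tridiagonal. So $D\,q(Q)$ is symmetric, and \eqref{sym}
follows from \eqref{RqQ}.
\end{proof}

Since $\deg q\leqslant M+1$, equation \eqref{RqQ} also exhibits the
almost-banded shape of $R$: if $k\geqslant M+1$ and $n>k+M+1$, then
$R_{k,n}=0$.

\section{The classical normalizations}\label{SEC:fam}
It remains to substitute the standard norms $h_k$ \cite[Table~18.3.1]{dlmf}
into \eqref{d}, which turns \eqref{sym} into the three symmetry theorems of
\cite{xl}. For each family we also record the coefficients in \eqref{int},
which are needed only for the recurrence. We write
$(a)_n=a(a+1)\cdots(a+n-1)$.

\subsection{Chebyshev space}
For $p_n=T_n$ we have $s=-1$ and $h_k=\pi/2$ when $k\geqslant1$. Hence
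$d_k=(-1)^kk\pi/2$, and \eqref{sym} is \cite[Theorem~3.4]{xl}:
\[
R_{n,k}=(-1)^{k+n}\,\frac{k}{n}\,R_{k,n},\qquad k,n\geqslant M+1 .
\]
Integrating $T_n(\cos\theta)=\cos n\theta$ gives $\cI T_0=T_1+1$,
$\cI T_1=(T_2-1)/4$, and
\[
\cI T_n=\frac{T_{n+1}}{2(n+1)}-\frac{T_{n-1}}{2(n-1)}-\frac{(-1)^n}{n^2-1},
\qquad n\geqslant2 .
\]
With these coefficients, Theorem~\ref{THM:rec} gives
\cite[Theorems~2.2, 3.2 and~3.3]{xl}.%
\footnote{Theorem numbers refer to the arXiv version of \cite{xl}. Two
misprints there are corrected by Theorem~\ref{THM:rec}: the sum for $R_{0,n}$
in Theorem~3.3 should run to $M+n+1$, and the double integral in Theorem~4.6
should carry a plus sign.}

\subsection{Gegenbauer space}
For $p_n=C_n^{(\lambda)}$ with $\lambda>-1/2$ and $\lambda\neq0$, we have
$s+1=2\lambda$ and
\[
h_k=\frac{2^{1-2\lambda}\pi\,\Gamma(k+2\lambda)}
{(k+\lambda)\,k!\,\Gamma(\lambda)^2}.
\]
Hence $d_k$ is a constant multiple of $(-1)^k/(k+\lambda)$, and \eqref{sym} is
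\cite[Theorem~4.4]{xl}:
\[
R_{k,n}=(-1)^{k+n}\,\frac{k+\lambda}{n+\lambda}\,R_{n,k},
\qquad k,n\geqslant M+1 .
\]
The identities $2(n+\lambda)p_n=p_{n+1}'-p_{n-1}'$ and
$p_n(-1)=(-1)^n(2\lambda)_n/n!$ \cite[\S4.7]{sze} give
\[
\cI p_n=\frac{p_{n+1}-p_{n-1}}{2(n+\lambda)}
-\frac{(-1)^{n+1}(2\lambda-1)_n}{(n+1)!},\qquad n\geqslant0,
\]
and Theorem~\ref{THM:rec} becomes \cite[Theorems~4.2 and~4.3]{xl}.

\subsection{Jacobi space}
For $p_n=P_n^{(\alpha,\beta)}$ and $k\geqslant1$,
\[
h_k=\frac{2^{s+1}\,\Gamma(k+\alpha+1)\,\Gamma(k+\beta+1)}
{(2k+s+1)\,k!\,\Gamma(k+s+1)} .
\]
The factorials cancel in \eqref{d}, and \eqref{sym} is
\cite[Theorem~4.8]{xl}: for $k,n\geqslant M+1$,
\[
R_{n,k}=(-1)^{k+n}\,
\frac{(2n+s+1)\,(\alpha+1)_k\,(\beta+1)_k}
{(2k+s+1)\,(\alpha+1)_n\,(\beta+1)_n}
\left(\frac{\Gamma(n+s+1)}{\Gamma(k+s+1)}\right)^{2}R_{k,n}.
\]
In \cite{xl} the last quotient is written as $(s+1)_n/(s+1)_k$. The form above
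also makes sense at $s=-1$.

To find the coefficients in \eqref{int}, we use the following identities
\cite[\S18.9]{dlmf}, which are polynomial in the parameters and so hold for
all their values:
\begin{align*}
\frac{\md}{\md x}P_{n+1}^{(\alpha-1,\beta-1)}
&=\frac{n+s}{2}\,P_n^{(\alpha,\beta)},\\
(2m+a+b+1)P_m^{(a,b)}
&=(m+a+b+1)P_m^{(a,b+1)}+(m+a)P_{m-1}^{(a,b+1)}\\
&=(m+a+b+1)P_m^{(a+1,b)}-(m+b)P_{m-1}^{(a+1,b)} .
\end{align*}
Let $n\geqslant1$ and $n+s\neq0$. By the first identity,
$2P_{n+1}^{(\alpha-1,\beta-1)}/(n+s)$ is an antiderivative of $p_n$. Raising
each of its parameters once by the other two identities, and evaluating it at
$-1$ by $P_m^{(a,b)}(-1)=(-1)^m(b+1)_m/m!$, we obtain \eqref{int} with
\begin{align*}
A_{n+1}&=\frac{2(n+s+1)}{(2n+s+1)(2n+s+2)},&
B_n&=\frac{2(\alpha-\beta)}{(2n+s)(2n+s+2)},\\
C_{n-1}&=-\frac{2(n+\alpha)(n+\beta)}{(n+s)(2n+s)(2n+s+1)},&
S_n&=\frac{2(-1)^{n+1}(\beta)_{n+1}}{(n+s)\,(n+1)!}.
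\end{align*}
Two cases are left. For $n=0$, expanding $\cI p_0=1+x$ gives $A_1=2/(s+2)$ and
$B_0-S_0=2(\beta+1)/(s+2)$. For $n=1$ and $s=-1$, the difference $C_0-S_1$ is
to be read as its limit, since the coefficients of $\cI p_1$ depend
continuously on $\alpha$ and $\beta$. The constants $B_0,S_0,C_0,S_1$ enter
Theorem~\ref{THM:rec} only through these two differences. This gives
\cite[Theorems~4.6 and~4.7]{xl}.

\subsubsection{Legendre space and the case $\beta=0$}
If $\beta=0$, then $S_n=0$ for $n\geqslant1$, so the full matrix
$J=(J_{k,n})_{k,n\geqslant0}$ of $\cI$ is tridiagonal. It agrees with $Q$ for
$k,n\geqslant1$. Moreover, \eqref{d} now makes sense at $k=0$, and
\[
J_{0,1}=-\frac{2}{(\alpha+2)(\alpha+3)},\qquad
J_{1,0}=\frac{2}{\alpha+2},\qquad
\frac{d_1}{d_0}=-\frac{1}{\alpha+3},
\]
so $d_0J_{0,1}=d_1J_{1,0}$. By Lemma~\ref{LEM:V}, $R=q(J)$ is therefore
exactly banded and satisfies \eqref{sym} for all $k,n\geqslant0$. For
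$\alpha=0$ this is the Legendre symmetry of \cite{ht}. Banded Volterra
matrices in the Jacobi basis with parameters $(1,0)$ are used in \cite{go}.

\section{Closing remarks}\label{SEC:end}
The proof accounts for both features of the symmetry theorem. The scaling does
not depend on the kernel because it is the scaling of the integration matrix
$Q$. There are $M+1$ exceptional rows because $M+1$ integrations introduce
$M+1$ constants.

We have used \eqref{RqQ} only as an exact identity and make no claim about
evaluating $q(Q)$ in floating point arithmetic, where the coefficients
$f^{(j)}(-1)$ may be very large. For computation, Theorems~\ref{THM:rec}
and~\ref{THM:sym} provide the identities on which the Chebyshev, Gegenbauer
and Jacobi algorithms of \cite{xl} rest.

\end{document}
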